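\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A Renewal Inequality for Birth and Death Processes]{A Renewal Inequality for Birth and Death Processes\\ in Interactive Random Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
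We give a short proof of a corrected form of the exponential convergence theorem of Pang, Sarantsev and Suhov. The theorem concerns a birth-death process with a uniform downward bias which interacts with a uniformly ergodic environment. An example shows that it is false as stated: convergence need not be uniform if the birth rate at zero is unbounded, and the exponent must depend on this rate and on the speed of the environment at zero. We prove exponential convergence when the birth rate at zero is bounded. We obtain the original explicit exponent, with these two parameters inserted, when the bias also holds between rates taken at different states of the environment. Without this last condition the explicit exponent remains unproved. The proofs rest on one renewal inequality, which also gives corrected forms of the two other theorems on convergence rates by the same authors.
\end{abstract}

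\maketitle

\section{Introduction}

A queue or a population may react to its environment and also change the speed at which that environment moves. Pang, Sarantsev and Suhov \cite{PSS} model this by a Markov process $X=(N,Z)$ on $\NN\times\cZ$ with generator
\begin{equation}\label{eq:generator}
\mathcal Lf(n,z)=\cM_zf(n,z)+\frac{\beta_n}{r_n(z)}\,\mathcal Af(n,z),
\qquad r_n(z)=\prod_{k=1}^n\frac{\lambda_{k-1}(z)}{\mu_k(z)}\,.
\end{equation}
The operator $\cM_z$ acts on the level $n$, with birth rates $\lambda_n(z)$ and death rates $\mu_n(z)$. The operator $\mathcal A$ acts on $z$ and generates a process with stationary distribution $\nu$. The $\beta_n$ are positive constants.

Their main convergence result is \cite[Theorem 4.1]{PSS}. It asserts that the law of $X$ approaches the distribution $\pi$ proportional to $r_n(z)\nu(dz)$ at an explicit exponential rate. The proof has seven steps. It builds a sequence of coupling attempts, dominates their number by a geometric variable, estimates their durations, and combines the estimates by optional stopping.

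We replace this construction by an inequality for a scalar function. Let $d_0(t)$ be the largest total variation distance at time $t$ between two copies of $X$ started at level $0$. Conditioning on the first possible birth bounds $d_0(t)$ in terms of its earlier values. The supremum $M$ of $e^{\varkappa t}d_0(t)$ up to any finite time then satisfies $M\le\alpha+cM$ with $c<1$, and this gives the convergence rate. The two environments are never coupled. We identify $\pi$ by a time change, so no result of \cite{PSS} is used.

The statement of \cite[Theorem 4.1]{PSS} needs correction. Under its hypotheses on the environment and on the bias (Assumptions \ref{as:env} and \ref{as:bias} below), the situation is as follows.
\begin{itemize}
\item[(a)] The asserted bound can fail for every positive exponent if $\lambda_0$ is unbounded (Example \ref{ex:exp}). If $\lambda_0\le\Lambda$, we prove it for all small exponents, with the original prefactor.
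\item[(b)] The exponent has to depend on $\Lambda$ and $\beta_0$, by the same example. We obtain an explicit exponent when the bound on $\lambda_n(z)/\mu_n(z)$ also holds for $\lambda_n(z)/\mu_n(z')$. For $\beta_0=1$ and $\Lambda=\ov q$, the lower bound on the jump rates, this covers every exponent claimed in \cite{PSS}.
\end{itemize}
We fall short of the original claim in one respect: without the extra condition in (b), we prove exponential convergence but not the explicit exponent. The argument of \cite{PSS} does not establish that case either (Remark \ref{rem:gap}), and we do not know whether the condition is necessary.

\subsection{Literature review}
The scaling in \eqref{eq:generator} belongs to a general construction of Belopolskaya and Suhov \cite{BS}. The closest work is \cite{PSS} and its predecessor \cite{PSBS} on the M/M/1 queue. From these papers we take the idea of bringing two copies to level $0$ and letting the environment mix there. Bounds through the hitting time of zero go back to Lindvall \cite{Lindvall} and to Lund, Meyn and Tweedie \cite{LMT}. Cloez and Hairer \cite{CH} compare state-dependent switching among finitely many regimes with a birth-death process, and then apply versions of Harris' theorem.

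Our tools are classical. The function $d_0$ is a local form of the Markov--Dobrushin coefficient \cite{Dobrushin}. Exponential weighting is the usual treatment of a defective renewal equation \cite[Chapter XI]{Feller}. Drift conditions for a pair of copies appear, for instance, in \cite{Rosenthal}. The effect of a time change on a stationary law is part of Palm theory \cite{MNS}, and we prove the case needed here. The factor $r_n/\beta_n$ defining our time change also appears in the generator calculation of \cite[Appendix A]{PSS}.

\subsection{Organization of the article}
\textsc{Section}~\ref{sec:model} constructs the process and gives its stationary distribution. \textsc{Section}~\ref{sec:exp} contains the renewal inequality and the exponential bounds. \textsc{Section}~\ref{sec:poly} treats the polynomial bound. The \textsc{Appendix} proves stationarity.

\subsection{Notation}
Write $\NN=\{0,1,\dots\}$, $\RR_+=[0,\infty)$, $x=(n,z)$ and $x'=(n',z')$. Put $\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$ and $\osc g=\sup g-\inf g$. For probability measures $P,Q$ and bounded $g$, we have $|P(g)-Q(g)|\le\|P-Q\|_{\TV}\osc g$.

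\section{The Joint Process}\label{sec:model}

\subsection{Model construction}
Let $Y$ be the process with generator $\mathcal A$, for example a reflected jump diffusion. We need only that it is a c\`adl\`ag strong Markov process on a Polish space $\cZ$, with transition kernel $Q^t$ and stationary distribution $\nu$. The following assumption is in force throughout. It is implied by the coupling hypothesis \cite[Assumption 4.2]{PSS}.

\begin{assumption}\label{as:env}
For some $\alpha\ge1$ and $\gamma>0$,
\[
\|Q^t(z,\cdot)-Q^t(z',\cdot)\|_{\TV}\le\alpha e^{-\gamma t},\qquad z,z'\in\cZ,\quad t\ge0.
\]
\end{assumption}

The rates $\lambda_n$, $n\ge0$, and $\mu_n$, $n\ge1$, are positive and measurable, and $\mu_0=0$. To make the construction well defined, we take $\lambda_n$, $\mu_n$ and $r_n$ to be bounded on compact sets. We have $r_0=1$ and
\[
\cM_zf(n)=\lambda_n(z)\big(f(n+1)-f(n)\big)+\mu_n(z)\big(f(n-1)-f(n)\big).
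\]

Let $\Pi^+$ and $\Pi^-$ be unit Poisson point processes on $\RR_+^2$, independent of each other and of $Y$. A point $(t,v)$ of $\Pi^+$ causes a birth if $v\le\lambda_{N(t-)}(Z(t-))$. A point $(t,v)$ of $\Pi^-$ causes a death if $v\le\mu_{N(t-)}(Z(t-))$. The environment is $Y$ run with a clock $S$:
\begin{equation}\label{eq:clock}
Z(t)=Y(S(t)),\qquad dt=a(X(t))\,dS(t),\qquad a(n,z):=r_n(z)/\beta_n.
\end{equation}
The clock stays finite between jumps, because $\int_0^\infty\phi(Y(s))\,ds=\infty$ a.s.\ for every positive measurable $\phi$. This holds for stationary $Y$ by the ergodic theorem, and from any starting point because $Q^t(z,\cdot)\to\nu$ in total variation.

We call $X$ \emph{non-explosive} if, from every initial state, $N$ a.s.\ makes finitely many jumps in bounded time intervals. Its transition kernel is denoted by $P^t$.

\subsection{The stationary distribution}
The following formula is that of \cite[Theorem 3.1]{PSS}.

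\begin{theorem}\label{thm:pi}
Suppose that Assumption \ref{as:env} holds, $X$ is non-explosive, and $\Xi:=\sum_n\nu(r_n)<\infty$. Then
$\pi(\{n\},dz)=\Xi^{-1}r_n(z)\,\nu(dz)$ is a stationary distribution of $X$.
\end{theorem}

\section{Exponential Convergence to Stationarity}\label{sec:exp}

\subsection{The renewal inequality}

\begin{assumption}\label{as:zero}
There is a constant $\Lambda<\infty$ with $\lambda_0(z)\le\Lambda$ for all $z$.
\end{assumption}

At level $0$ the environment has speed $\beta_0$. Accordingly, set
\[
\gamma_0=\beta_0\gamma,\qquad \delta(t)=1\wedge\alpha e^{-\gamma_0t},\qquad
F(u)=\int_0^\infty\Lambda e^{(u-\Lambda)s}\delta(s)\,ds.
\]
Then $F(0)<1$, and $F$ is finite and continuous for $u<\Lambda+\gamma_0$ and infinite otherwise.

For $t\ge0$ define
\[
d_k(t)=\sup\big\{\|P^t(x,\cdot)-P^t(x',\cdot)\|_{\TV}:\ n\vee n'\le k\big\},
\]
and put $d_k(t)=1$ for $t<0$. These functions are nonincreasing in $t$. Stationarity of $\pi$ gives
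\begin{equation}\label{eq:integrate}
\|P^t(x,\cdot)-\pi\|_{\TV}\le\Xi^{-1}\sum_{n'}\nu(r_{n'})\,d_{n\vee n'}(t),
\end{equation}
so it is enough to estimate $d_k$.

A \emph{pair} means two copies $X,X'$ built from independent processes $Y,Y'$, using either the same Poisson processes or independent ones. In both cases, at any jump time of $N$ or $N'$, each copy starts afresh given the joint past. Let
\[
\sigma=\inf\{t\ge0:\ N(t)=N'(t)=0\}.
\]

\begin{lemma}\label{lem:renewal}
Let $X$ be non-explosive and let Assumptions \ref{as:env} and \ref{as:zero} hold. For $t\ge0$ and any pair started from $x,x'$,
\begin{align}
\|P^t(x,\cdot)-P^t(x',\cdot)\|_{\TV}&\le\EE\, d_0(t-\sigma),\label{eq:down}\\
d_0(t)&\le e^{-\Lambda t}\delta(t)+\int_0^t\Lambda e^{-\Lambda s}\delta(s)\,d_1(t-s)\,ds.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
The first inequality is the strong Markov property at $\sigma$.

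For the second, start from $(0,z)$. The first point of $\Pi^+$ with $v\le\Lambda$ arrives after an $\mathrm{Exp}(\Lambda)$ time independent of $Y$. Until then $X(s)=(0,Y(\beta_0s))$. Hence, for an indicator function $f$,
\[
P^tf(0,z)=e^{-\Lambda t}\,Q^{\beta_0t}[f(0,\cdot)](z)+\int_0^t\Lambda e^{-\Lambda s}\,Q^{\beta_0s}g_{t-s}(z)\,ds,
\]
where
\[
g_t(z)=\Big(1-\frac{\lambda_0(z)}{\Lambda}\Big)P^tf(0,z)+\frac{\lambda_0(z)}{\Lambda}\,P^tf(1,z).
\]
Each value of $g_t$ is an average of values of $P^tf$ on $\{0,1\}\times\cZ$, so $\osc g_t\le d_1(t)$. Also $\osc Q^{\beta_0s}g\le\delta(s)\osc g$ for bounded $g$, by Assumption \ref{as:env}. Take the oscillation in $z$ and then the supremum over $f$.
\end{proof}

\begin{lemma}\label{lem:rate}
In the setting of Lemma \ref{lem:renewal}, let $\varkappa>0$ and $B,H\ge1$. Suppose that $BHF(\varkappa)<1$, and that from any $x,x'$ there is a pair with $\EE e^{\varkappa\sigma}\le BH^{n\vee n'}$. Then
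\[
d_k(t)\le\frac{\alpha BH^k}{1-BHF(\varkappa)}\,e^{-\varkappa t},\qquad k\in\NN,\quad t\ge0.
\]
\end{lemma}

\begin{proof}
Fix $T>0$ and let $M=\sup_{t\le T}e^{\varkappa t}d_0(t)$, which is finite. By \eqref{eq:down},
\[
d_k(t)\le MBH^ke^{-\varkappa t},\qquad 0\le t\le T.
\]
Insert the case $k=1$ into \eqref{eq:up}. Since $\varkappa<\Lambda+\gamma_0$, we get $e^{\varkappa t}d_0(t)\le\alpha+BHF(\varkappa)M$ on $[0,T]$. The same bound is trivial for $t<0$. Therefore $M\le\alpha/(1-BHF(\varkappa))$ for every $T$.
\end{proof}

One way to estimate $\sigma$ is by comparison. A \emph{dominating process} is a non-explosive birth-death process $\ov N$ with rates $\ov\lambda_n\ge\lambda_n(z)$ and $\ov\mu_n\le\mu_n(z)$ for all $n,z$. Start it from $n\vee n'$, and drive $N$, $N'$ and $\ov N$ by the same $\Pi^\pm$. Whenever $N=\ov N$, a birth of $N$ is a birth of $\ov N$, and a death of $\ov N$ is a death of $N$. The same holds for $N'$. Thus $N\vee N'\le\ov N$ at all times. In particular, $X$ is non-explosive and
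\begin{equation}\label{eq:dom}
\sigma\le\ov\tau:=\inf\{t\ge0:\ \ov N(t)=0\}.
\end{equation}
We write $\EE_k$ for expectation when $\ov N(0)=k$.

\subsection{The first scenario}
The next condition is \cite[Assumption 4.1]{PSS}, restricted to positive levels.

\begin{assumption}\label{as:bias}
There are constants $\ov q>0$ and $\ov p\in(0,1/2)$ such that
\[
\lambda_n(z)+\mu_n(z)\ge\ov q,\qquad
\frac{\lambda_n(z)}{\mu_n(z)}\le\rho:=\frac{\ov p}{1-\ov p}\,,\qquad n\ge1,\quad z\in\cZ.
\]
\end{assumption}

Let $u^*=\ov q\,\big(1-2\sqrt{\ov p(1-\ov p)}\big)$. For $0<u\le u^*$, let $G(u)$ be the smaller root of
\begin{equation}\label{eq:G}
\ov p\,G+(1-\ov p)/G=1-u/\ov q.
\end{equation}
This is the function $G$ of \cite{PSS}, and $1<G(u)\le\rho^{-1/2}$. Finally, put $\theta(u)=1+uF(u)/\Lambda$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:env}, \ref{as:zero} and \ref{as:bias} hold. Then $X$ is non-explosive and $\Xi<\infty$. Fix $u\in(0,u^*]$.
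\begin{itemize}
\item[(a)] For every sufficiently small $\varkappa>0$ there is a constant $C$ such that
\begin{equation}\label{eq:main}
\|P^t((n,z),\cdot)-\pi\|_{\TV}\le C\big(1+G(u)^n\big)e^{-\varkappa t}
\qquad\text{for all } n,\ z \text{ and } t\ge0.
\end{equation}
\item[(b)] Suppose in addition that
\begin{equation}\label{eq:cross}
\lambda_n(z)\le\rho\,\mu_n(z'),\qquad n\ge1,\quad z,z'\in\cZ.
\end{equation}
Then \eqref{eq:main} holds with $\varkappa=(1-\eps)u$ whenever $\eps\in[0,1)$ and $G(u)^{1-\eps}F(\varkappa)<1$. This includes every $\eps\in(0,1)$ with
\begin{equation}\label{eq:condition}
G(u)\,\theta(u)<F(0)^{-\eps/(1-\eps)}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
For $u<\Lambda$, integration gives
\[
F(0)=1-\frac{\gamma_0\,\alpha^{-\Lambda/\gamma_0}}{\Lambda+\gamma_0}\,,\qquad
\theta(u)=\frac{\Lambda}{\Lambda-u}-\frac{u\gamma_0\,\alpha^{-(\Lambda-u)/\gamma_0}}{(\Lambda-u)(\Lambda+\gamma_0-u)}\,.
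\]
For $\beta_0=1$ and $\Lambda=\ov q$, condition \eqref{eq:condition} is therefore exactly the condition of \cite[Theorem 4.1]{PSS}. Part (b) also allows $\varkappa=u$ when $G(u)F(u)<1$. The integrability hypothesis \cite[Assumption 4.3]{PSS} is not assumed, since Step 1 below proves it.

Condition \eqref{eq:cross} often follows from Assumption \ref{as:bias}. It does so if one of $\lambda_n$, $\mu_n$ and $\lambda_n+\mu_n$ is independent of $z$ for each $n$. It also does so if $\cZ$ is a product space and the birth and death rates depend on different coordinates. \hfill$\Box$
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $G=G(u)$, $q=\lambda_n(z)+\mu_n(z)$ and $p=\lambda_n(z)/q$.

\medskip
\emph{Step 1: preliminary estimates.} A jump from a positive level is a birth with conditional probability at most $\ov p<1/2$. So each excursion above $0$ has finitely many jumps. New excursions start only at points of a Poisson process of rate $\Lambda$, and hence $X$ is non-explosive. For $n\ge1$,
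\[
r_n=\frac{\lambda_0}{\mu_n}\prod_{k=1}^{n-1}\frac{\lambda_k}{\mu_k}\le\frac{\Lambda\,\rho^{n-1}}{(1-\ov p)\,\ov q}\,.
\]
As $G\rho<1$, it follows that $\Xi\le\sum_nG^n\nu(r_n)<\infty$. By Theorem \ref{thm:pi} and \eqref{eq:integrate}, it remains to verify the hypotheses of Lemma \ref{lem:rate} with some $H\le G$. We will use the following consequence of \eqref{eq:G}, $p\le\ov p$ and $q\ge\ov q$:
\begin{equation}\label{eq:drift}
\cM_zG^n=q\,\big(pG+(1-p)/G-1\big)\,G^n\le-uG^n,\qquad n\ge1.
\end{equation}

\medskip
\emph{Step 2: part (b).} By \eqref{eq:cross}, the rates $\ov\lambda_n=\sup_z\lambda_n(z)$ and $\ov\mu_n=\inf_z\mu_n(z)$ satisfy Assumptions \ref{as:zero} and \ref{as:bias}. By Step 1, they define a dominating process which obeys \eqref{eq:drift}. Thus $e^{ut}G^{\ov N(t)}$, stopped at $\ov\tau$, is a nonnegative supermartingale, and $\EE_ke^{u\ov\tau}\le G^k$. By \eqref{eq:dom} and Jensen's inequality,
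\[
\EE e^{\varkappa\sigma}\le G^{(1-\eps)(n\vee n')}.
\]
Lemma \ref{lem:rate} applies with $B=1$ and $H=G^{1-\eps}$.

Since $\delta\le1$, we have $(\Lambda-u)F(u)\le\Lambda$, that is, $F(u)\le\theta(u)$. H\"older's inequality gives $F(\varkappa)\le F(u)^{1-\eps}F(0)^\eps$. Hence \eqref{eq:condition} implies $G^{1-\eps}F(\varkappa)<1$.

\medskip
\emph{Step 3: part (a).} Take independent copies. Let $w=(1-\ov p)/(1+2\Lambda/\ov q)\in(0,1)$. Then
\[
\cM_zw^n\ge q\,\big((1-\ov p)/w-1\big)\,w^n\ge2\Lambda w^n,\qquad n\ge1.
\]
At $n=0$ we have $\cM_zw^n\ge-\Lambda$ and $\cM_zG^n\le\Lambda G$. Choose $c>0$ so large that
\[
\Lambda G\le\tfrac12uG^k+c\Lambda w^k\qquad\text{for all }k.
\]
This is possible because $G^k\to\infty$. Define
\[
W(n,n')=G^n+G^{n'}+c\,\big(1-w^{n+n'}\big).
\]
With $k=n\vee n'$, we have $1\le W\le(c+2)G^k$.

The drift of $W$ is the sum of $\cM_z$ applied in $n$ and $\cM_{z'}$ applied in $n'$. It is at most $-uG^k$ if both levels are positive. It is at most $-uG^k+\Lambda G-c\Lambda w^k$ if exactly one is. In both cases it is at most $-\frac12uG^k\le-u_0W$, where $u_0=u/(2c+4)$. So $e^{u_0t}W(N(t),N'(t))$, stopped at $\sigma$, is a nonnegative supermartingale, and $\EE e^{u_0\sigma}\le(c+2)G^k$.

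For $\varkappa\le u_0$, Jensen's inequality gives $\EE e^{\varkappa\sigma}\le BH^k$ with $B=(c+2)^{\varkappa/u_0}$ and $H=G^{\varkappa/u_0}$. As $\varkappa\downarrow0$, we have $BHF(\varkappa)\to F(0)<1$. Hence Lemma \ref{lem:rate} applies for all small $\varkappa$.
\end{proof}

The next example shows that Assumption \ref{as:zero} cannot be dropped, and that $\Lambda$ and $\beta_0$ must enter the exponent.

\begin{example}\label{ex:exp}
Let $Y$ be reflected Brownian motion on $\RR_+$ which also jumps to $0$ at rate $1$. Two copies with common jump times meet within an $\mathrm{Exp}(1)$ time, and $\nu=\mathrm{Exp}(\sqrt2)$. For $L\in[1,\infty]$ put
\[
\lambda_0(z)=(1+z)\wedge L,\qquad \lambda_n=1,\quad\mu_n=2,\quad\beta_n=2^{-n}\beta_0\quad(n\ge1).
\]
Then $r_n=2^{-n}\lambda_0$ for $n\ge1$. Deaths occur at rate at most $2$, and so $X$ is non-explosive. The hypotheses of \cite[Theorem 4.1]{PSS} hold with $\ov q=3$ and $\ov p=1/3$, and so does \eqref{eq:cross}. (The assumption in \cite{PSS} also involves a value $\mu_0(z)$, which does not affect the dynamics and may be taken to be $2\lambda_0(z)$.) We claim that
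\begin{equation}\label{eq:lower}
\liminf_{z\to\infty}\|P^t((1,z),\cdot)-\pi\|_{\TV}\ge e^{-3\beta_0t/L}.
\end{equation}

The clock $S$ has speed $\beta_0$ at level $0$ and speed $\beta_0/\lambda_0\le\beta_0$ elsewhere. Suppress the jumps of $Y$ and condition on its path. With probability tending to one, this path stays above $z/2$ on $[0,\beta_0t]$. In that case $\lambda_0\ge\ell:=\lambda_0(z/2)$ up to time $t$.

Births from $0$ are no more numerous than deaths, whose mean number is at most $2t$. So the mean time at level $0$ is at most $2t/\ell$, and $\EE S(t)\le3\beta_0t/\ell$. When the jumps of $Y$ are restored, none occurs by time $t$ with probability $\EE e^{-S(t)}\ge e^{-3\beta_0t/\ell}$. On that event $Z(t)\ge z/2$. Since $\pi(\NN\times[z/2,\infty))\to0$, we obtain \eqref{eq:lower}.

Thus \eqref{eq:main} forces $\varkappa\le3\beta_0/L$. For $L=\infty$ no positive exponent is possible. For finite $L$, the exponent in \cite{PSS} depends on neither $L$ nor $\beta_0$, so it fails when $\beta_0/L$ is small.
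\end{example}

\begin{remark}\label{rem:gap}
Step 4 of the proof in \cite{PSS} estimates the time at which one copy reaches $0$, and uses the estimate for $\sigma$. Condition \eqref{eq:cross} justifies this, but Assumption \ref{as:bias} alone does not.

That step makes no use of the motion of the environment, so consider two frozen environments. Let the first copy have rates $\ov p\,\ov q$ and $(1-\ov p)\ov q$ at positive levels, let the second have twice these rates, and start both from $1$. The hitting time $\tau$ of $0$ by the first copy has $\EE e^{u\tau}=G(u)$. Under any Markovian coupling, the second copy can move up alone and still be positive at time $\tau$. Hence $\EE e^{u\sigma}>G(u)$. \hfill$\Box$
\end{remark}

\subsection{The second scenario}
Step 2 also gives \cite[Theorem 4.2]{PSS}, with $\Lambda$ and $\beta_0$ inserted in the same way. Condition \eqref{eq:cross} is not needed here.

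\begin{theorem}\label{thm:second}
Let Assumptions \ref{as:env} and \ref{as:zero} hold, and let $\lambda_n(z)\le\ov\lambda$ and $\mu_n(z)\ge n\ov\mu$ for all $n,z$, where $\ov\lambda,\ov\mu>0$. Let $\ov G$ be the moment generating function of the busy period of the M/M/$\infty$ queue with these rates. For every $u>0$ with $\ov G(u)<\infty$, the conclusions of Theorem \ref{thm:main}(b) hold with $\ov G$ in place of $G$.
\end{theorem}

\begin{proof}
The M/M/$\infty$ queue is a dominating process. Its successive passage times from $j$ to $j-1$ are independent. Each is stochastically at most a busy period, because the death rates increase with the level. Hence $\EE_ke^{u\ov\tau}\le\ov G(u)^k$. Moreover $r_n\le(\ov\lambda/\ov\mu)^n/n!$, so $\sum_n\ov G(u)^n\nu(r_n)<\infty$. Conclude as in Step 2 above.
\end{proof}

\section{Polynomial Convergence to Stationarity}\label{sec:poly}

Integrating the renewal inequality gives the bound of \cite[Theorem 5.1]{PSS}, under the moment condition \eqref{eq:moment} below. In \cite{PSS} this condition is said to follow from the drift condition. Example \ref{ex:poly} shows that it does not, and that the bound can fail without it.

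\begin{theorem}\label{thm:poly}
Let Assumption \ref{as:env} hold, and let $\ov N$ be a dominating process with generator $\ov{\mathcal L}$. Suppose that $V:\NN\to\RR_+$ and $c>0$ satisfy $\ov{\mathcal L}V(n)\le-c$ for $n\ge1$, and that
\begin{equation}\label{eq:moment}
\sum_n\big(1+V(n)\big)\,\nu(r_n)<\infty.
\end{equation}
Then there is a constant $C$ such that, for all $n$, $z$ and $t>0$,
\[
\|P^t((n,z),\cdot)-\pi\|_{\TV}\le\frac{C(1+V(n))}{t}\,.
\]
\end{theorem}

\begin{proof}
Take $\Lambda=\ov\lambda_0$. The process $V(\ov N(t))+ct$, stopped at $\ov\tau$, is a nonnegative supermartingale. Hence $\EE_k\ov\tau\le V(k)/c$. Put $I=\int_0^Td_0(t)\,dt$. By \eqref{eq:down}, \eqref{eq:dom} and monotonicity,
\[
T\,d_k(T)\le\int_0^Td_k(t)\,dt\le\EE_k\int_0^Td_0(t-\ov\tau)\,dt\le\frac{V(k)}c+I.
\]
Integrating \eqref{eq:up} now gives $I\le\Lambda^{-1}+F(0)\,(V(1)/c+I)$. Since $F(0)<1$, the integral $I$ is bounded uniformly in $T$. The result follows from \eqref{eq:integrate}, \eqref{eq:moment} and $V(n\vee n')\le V(n)+V(n')$.
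\end{proof}

\begin{example}\label{ex:poly}
Take $\lambda_n=1$ and $\mu_n=(1+1/n)^{3/2}$ for all $z$. Then $r_n=(n+1)^{-3/2}$, and $\ov N=N$ is positive recurrent. The function $V(n)=\EE_n\ov\tau$ is finite and increasing, with $V(0)=0$ and $\ov{\mathcal L}V(n)=-1$ for $n\ge1$.

Started from $0$, the variable $N(t)$ is at most a Poisson variable with mean $t$. By Chebyshev's inequality, it exceeds $2t$ with probability at most $1/t$. The stationary mass above level $2t$ is of order $t^{-1/2}$. So the distance to $\pi$ is not $O(1/t)$.
\end{example}

\section{Appendix: Proof of Theorem \ref{thm:pi}}

\begin{proof}
First confine $N$ to $\{0,\dots,K\}$ by suppressing births at level $K$. Let $U$ be the inverse of the clock $S$ in \eqref{eq:clock}, and let $\widetilde X(s)=X(U(s))$. Then $\widetilde X=(\widetilde N,Y)$ is a Markov process, and $U(s)=\int_0^sa(\widetilde X(v))\,dv$. We have $U(\infty)=\infty$ because $\min_{n\le K}a(n,\cdot)$ is positive.

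Given the path of $Y$, the component $\widetilde N$ is a finite time-inhomogeneous birth-death chain. Its rates at time $s$ are $r_n\lambda_n/\beta_n$ and $r_n\mu_n/\beta_n$, evaluated at $Y(s)$. Since $r_n\lambda_n=r_{n+1}\mu_{n+1}$, the weights $\beta_n$ satisfy detailed balance at every instant, whatever the path of $Y$. So the finite measure $m(\{n\},dz)=\beta_n\nu(dz)$, $n\le K$, is invariant for $\widetilde X$.

Now fix $h>0$ and a bounded measurable $f$. The substitution $t=U(s)$ gives
\[
\int_0^hf\big(X(U(1)+t)\big)\,dt-\int_0^hf(X(t))\,dt
=\int_0^1a(\widetilde X(s))\Big[f\big(X(U(s)+h)\big)-f(\widetilde X(s))\Big]\,ds.
\]
Take expectations with initial measure $m$. By invariance and the Markov property of $\widetilde X$, the two terms on the left cancel, and we obtain
\[
0=\int a\,(P_K^hf-f)\,dm=\sum_{n\le K}\int_{\cZ}(P_K^hf-f)(n,z)\,r_n(z)\,\nu(dz),
\]
where $P_K^h$ is the kernel of the confined process.

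The confined and original processes agree until $N$ exceeds $K$. Non-explosion therefore gives $P_K^hf\to P^hf$ pointwise as $K\to\infty$. Since $\Xi<\infty$, dominated convergence yields $\pi(P^hf)=\pi(f)$.
\end{proof}

\end{document}
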